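\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{define}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf Near-Optimal Storage for Online Updating of Linear Regression with Rare-Event Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online updating of a linear regression with $p$ covariates stores a $p\times p$ matrix. We show that this matrix can be replaced by a few weighted rows of the design at almost no statistical cost. For any fixed design with at most $N$ rows, arriving in any order and in blocks of any rank, a deterministic one-pass algorithm retains $O(p\eps^{-1}\log^4N)$ rows and is exactly unbiased for every estimable function. Under uncorrelated errors of equal variance, its variance is at most $1+\eps$ times the Gauss--Markov variance. Under normal errors, a randomized version gives exact confidence intervals whose expected length is within a factor $1+O(\eps)$ of the full-data length. We also prove a nearly matching lower bound. Consider binary designs with at most $s\ge2$ ones per row, normal errors, polynomially bounded sample size and coefficients, and $\eps$ between $1/p$ and a small constant. Up to logarithmic factors, $\min(ps/\eps,p^2)$ bits are necessary and sufficient for such estimates or intervals. The lower bound covers biased, nonlinear and randomized procedures, and holds for one coefficient named in advance. Reproducing all standard errors to relative accuracy $\eps$ takes $\min(ps/\eps^2,p^2)$ bits, again up to logarithmic factors. The algorithm also applies to estimating equations linearized at a fixed point.
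\end{abstract}

\section{Introduction}

When observations arrive in a stream and cannot be kept, inference must rest on a summary that is revised as each block goes by. \cite{schifano} developed such online-updating inference for linear models and estimating equations, building on the divide-and-conquer estimator of \cite{linxi}. Renewable estimation \citep{luosong} continues this line of work. All of these methods carry a coefficient vector and a $p\times p$ information matrix from one block to the next.

\cite{schifano} paid particular attention to rare-event covariates, which make individual blocks rank deficient. They closed by asking how much must be retained for particular kinds of inference. They raised the question for estimating equations, since in the normal linear model their summary is sufficient. A sufficient summary can nevertheless be too large to store. Rare-event covariates tend to come in great numbers, as with indicators for workers and firms \citep{akm}. Each row then has a small number $s$ of nonzero entries while $p$ may be in the millions, and the information matrix fills in as the stream grows. The question is therefore already a substantial one for linear models.

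Existing ways to avoid the matrix give up efficiency, generality or the single pass. Subsampling and sketching methods approximate the residual sum of squares within a factor $1+\eps$ \citep[e.g.,][]{cw}. This allows a squared error of about $\eps N\sigma^2$ in the fitted values, whereas that of least squares is $p\sigma^2$, and the resulting loss of efficiency is well documented \citep{rm,pw}. The iterative Hessian sketch of \cite{pw} removes the loss by revisiting the data. Averaged stochastic gradient descent \citep{pj} is asymptotically efficient in small storage, but its theory requires a stable stream, and its finite-sample bounds depend on the conditioning of the design. Streaming spectral sparsifiers approximate the information matrix itself by nearly $p$ rows \citep{cmp,goranci,wwxz}, but do not by themselves give an efficient estimator. In the other direction, quadratic storage lower bounds are known for regression with dense rows \citep{dks,ssv}.

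We determine the storage needed in linear models with rare-event covariates, up to logarithmic factors. Our algorithm retains $O(p\eps^{-1}\log^4N)$ rows and reproduces the hat matrix to within $\sqrt\eps$ in operator norm. It is therefore unbiased and $(1+\eps)$-efficient for all estimable functions, at all accumulation points, with no condition on the fixed design or its order. For sparse rows the storage is of order $ps/\eps$, apart from logarithms. We then show that, for small $\eps$, every procedure needs a constant multiple of $\min(ps/\eps,p^2)$ bits on some binary design, even to estimate one prespecified coefficient. Nearly shortest confidence intervals cost the same as point estimates, while reproducing all standard errors costs $\min(ps/\eps^2,p^2)$. To our knowledge, the upper and lower bounds for estimates and intervals are both new.

Several ingredients are borrowed. We use the sparsifiers of \cite{bss}, the merge-and-reduce scheme of \cite{bs}, and the matrix Kantorovich inequality \citep{mo}. Keeping the current estimate while sparsifying its information matrix is the idea behind sparse information filters in robotics \citep{thrun}, and \cite{clv} use sampled curvature matrices to obtain regret bounds. Our intervals studentize by a few simulated replicates, as in \cite{lam}. For standard errors, the upper bound is ordinary streaming sparsification, and the lower bound is a counterpart for general $s$ of results on graphs by \cite{andoni} and \cite{ckst}.

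Section \ref{sec:lm} presents the divide-and-conquer and online-updating estimators and the exact intervals. Section \ref{sec:ee} treats estimating equations, and Section \ref{sec:storage} gives the storage bounds. A short discussion follows. The longer proofs are in the Supplementary Material.

\section{Linear Regression Model}\label{sec:lm}

\subsection{Notation and Preliminaries}

Let $y_i=x_i'\beta+e_i$, where the rows $x_i\in\mathbb R^p$ are nonrandom and $E(e_i)=0$. The observations arrive in blocks $(X_k,y_k)$, and $N_k$ of them have been seen at accumulation point $k$. We assume that an upper bound $N\ge2p$ on the length of the stream is known.

At a given accumulation point, $X$ and $y$ denote the cumulative data. We write $V=X'X$, $H=XV^+X'$ and $\hat\beta=V^+X'y$, where $+$ denotes the Moore--Penrose inverse. A subscript $S$ restricts these quantities to a set $S$ of observations. A vector $c\neq0$ is called estimable if it lies in the row space of $X$, and then
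\[
v_c=c'V^+c .
\]
If $\var(e)=\sigma^2I$, then $\sigma^2v_c$ is the smallest variance of a linear unbiased estimator of $c'\beta$. We use $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the positive semidefinite order.

We need the following theorem of \cite{bss}, stated after rescaling. For any $B=\sum_iw_ix_ix_i'$ with $w_i\ge0$, and any integer $m>p$, a deterministic polynomial-time algorithm finds weights $\tilde w_i\ge0$, at most $m$ of them nonzero, such that
\begin{equation}\label{eq:bss}
e^{-\delta}B\preceq\sum_i\tilde w_ix_ix_i'\preceq e^{\delta}B
\quad\text{for all }\delta>0\text{ with }\cosh\delta\ge\frac{m+p}{m-p}.
\end{equation}
Only rows with $w_i>0$ are used. For $\delta\le1$ it is enough that $m\ge5p/\delta^2$. We refer to this operation as \emph{thinning}.

\subsection{Divide and Conquer}

\begin{define}
A summary of a set $S$ is a pair $(\tilde V_S,\tilde\beta_S)$ with $\tilde V_S=\sum_{i\in S}w_ix_ix_i'$ and $\tilde\beta_S=L_Sy_S$, where the weights $w_i\ge0$ and the matrix $L_S$ depend only on the design. It is $(\tau,r)$-accurate if
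\[
e^{-\tau}V_S\preceq\tilde V_S\preceq e^{\tau}V_S,\qquad X_SL_SX_S=X_S,\qquad\|X_SL_S\|^2\le r .
\]
\end{define}

Only $\tilde\beta_S$ and the rows with nonzero weight, together with their weights, are stored. The exact summary $(V_S,\hat\beta_S)$ is $(0,1)$-accurate. Thinning a summary changes $\tilde V_S$ and \emph{leaves $\tilde\beta_S$ as it is}. Thus the responses of the discarded rows still contribute to the estimate, $\tau$ increases by $\delta$, and $r$ is unchanged.

Summaries of disjoint sets $S_1,\dots,S_J$ are combined by the usual divide-and-conquer formula,
\begin{equation}\label{eq:combine}
\tilde V=\sum_{j=1}^J\tilde V_{S_j},\qquad\tilde\beta=\tilde V^+\sum_{j=1}^J\tilde V_{S_j}\tilde\beta_{S_j}.
\end{equation}

\begin{lem}\label{lem:combine}
If the $J$ summaries are $(\tau,r)$-accurate, then \eqref{eq:combine} is a $(\tau,r\cosh^2\tau)$-accurate summary of their union, whatever $J$ and the ranks may be.
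\end{lem}

The loss is of second order in $\tau$. This is why the number of retained rows will be proportional to $1/\eps$ rather than $1/\eps^2$.

\begin{prop}\label{prop:dc}
Suppose $\var(e)=\sigma^2I$. Thin the exact summary of each block to $m>p$ rows and combine the results by \eqref{eq:combine}. For any number of blocks and every estimable $c$,
\[
E(c'\tilde\beta)=c'\beta,\qquad\var(c'\tilde\beta)\le\Big(\frac{m+p}{m-p}\Big)^2\sigma^2v_c .
\]
\end{prop}

\subsection{Online Updating}\label{sec:online}

Thinning one cumulative summary after every block would let $\tau$ grow with the number of blocks. We instead arrange the combinations in a binary tree. For $0<\eps\le1$, put
\[
D=\lceil\log_2(N/p)\rceil,\qquad\delta=(\eps/D^3)^{1/2},\qquad m=\lceil5p/\delta^2\rceil .
\]
\begin{enumerate}
\item Place arriving observations in a buffer. When it holds $m$ of them, call this set a leaf, store its exact summary at level $0$, and empty the buffer.
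\item Whenever two summaries have the same level $\ell$, combine them, thin the result to $m$ rows, and store it at level $\ell+1$ in their place.
\item At accumulation point $k$, obtain $(\tilde V_k,\tilde\beta_k)$ by combining all stored summaries with the exact summary of the buffer. This step does not alter what is stored.
\end{enumerate}

\begin{thm}\label{thm:online}
For every fixed design, every order of arrival and all block sizes, the algorithm retains at most $(D+1)m=O(pD^4/\eps)$ weighted rows, fewer than $m$ responses, and $D$ vectors of length $p$. At each accumulation point, $\tilde\beta_k=Ly$ for a matrix $L$ that depends only on the design and satisfies
\begin{equation}\label{eq:hat}
XLX=X,\qquad\|XL-H\|^2\le\eps .
\end{equation}
For every estimable $c$, the estimator $c'\tilde\beta_k$ is unbiased and
\begin{equation}\label{eq:diff}
E(c'\tilde\beta_k-c'\hat\beta)^2\le\eps\,\|\var(e)\|\,v_c .
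\end{equation}
If $\var(e)=\sigma^2I$, then $\var(c'\tilde\beta_k)\le(1+\eps)\sigma^2v_c$.
\end{thm}

\begin{remark}
If $\eps\to0$ and $\|\var(e)\|$ is bounded, then \eqref{eq:diff} shows that $c'(\tilde\beta_k-\beta)/\sqrt{v_c}$ has the same limiting distribution as its least squares counterpart, whenever the latter has one. No relation among $p$, $N$ and the number of blocks is needed.
\end{remark}

\begin{remark}
If each row has at most $s$ nonzero entries, the storage is $O(psD^4/\eps)$ numbers. The same holds whenever a row is a known function of $s$ raw measurements. This covers dense designs built from splines, interactions or other basis expansions.
\end{remark}

\begin{remark}
No $p\times p$ matrix has to be formed during the computation. Both \eqref{eq:combine} and the selection rule of \cite{bss} can be evaluated by solving consistent positive semidefinite systems whose matrices are linear combinations of the retained $x_ix_i'$. In exact arithmetic, conjugate gradients solves each such system in at most $p$ iterations with $O(p)$ additional storage.
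\end{remark}

\subsection{Online Updating of Confidence Intervals}

The exact variance factor $\tilde v_c=c'LL'c$ is not stored, and $c'\tilde V_k^+c$ is only guaranteed to approximate it to order $\sqrt\eps$. An efficient interval, however, does not need a precise standard error.

Let $B=\lceil1/\eps\rceil$. Whenever the exact summary of a leaf or of the buffer is formed, also fit $B$ independent standard normal response vectors, one at a time. Carry the resulting coefficient vectors through the same combinations. This produces $\tilde\beta_k^{(1)},\dots,\tilde\beta_k^{(B)}$ at the cost of $DB$ further vectors of length $p$. Let $\tilde\sigma^2$ be the pooled residual mean square of the leaves and the buffer, on $f=\sum_S(|S|-\mathrm{rank}\,X_S)$ degrees of freedom. It requires two running totals. Define the interval
\begin{equation}\label{eq:ci}
c'\tilde\beta_k\pm q\,\tilde\sigma\,\tilde s_c,\qquad\tilde s_c^2=\frac1B\sum_{b=1}^B(c'\tilde\beta_k^{(b)})^2 .
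\end{equation}
Here $q$ is the $1-\alpha$ quantile of $|Z|\{(\chi^2_f/f)(\chi^2_B/B)\}^{-1/2}$, where $Z$ is standard normal and the three variables are independent. Write $z=\Phi^{-1}(1-\alpha/2)$.

\begin{thm}\label{thm:ci}
Suppose $e\sim N(0,\sigma^2I)$ and $N_k>m$. For every fixed design and every estimable $c$, the interval \eqref{eq:ci} has coverage exactly $1-\alpha$, where the probability includes the simulated responses. Its expected length is at most $(1+C_\alpha\eps)\,2z\sigma\sqrt{v_c}$, where $C_\alpha$ depends only on $\alpha$.
\end{thm}

The benchmark $2z\sigma\sqrt{v_c}$ is the length of the full-data interval with $\sigma$ known. The vector $c$ need not be known while the stream is processed. For $N_k\le m$ nothing has been thinned, and the classical analysis is available.

\section{Online Updating for Estimating Equations}\label{sec:ee}

Suppose the $y_i$ are independent with $E(y_i)=g(x_i'\beta)$, and let $\check\beta$ be a fixed expansion point. An estimate from independent data may be used by conditioning on it. Let $\dot g_i$ be the derivative of $g$ at $x_i'\check\beta$, let $\omega_i>0$ be fixed working weights, and put
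\[
x_i^*=\omega_i^{1/2}\dot g_ix_i,\qquad y_i^*=\omega_i^{1/2}\{y_i-g(x_i'\check\beta)\},\qquad V^*=\sum_ix_i^*x_i^{*\prime}.
\]
The one-step estimator is $\hat\beta^*=\check\beta+(V^*)^+\sum_ix_i^*y_i^*$. For the likelihood equations of a canonical generalized linear model, this is the CUEE estimator of \cite{schifano} with every intermediary estimator set to $\check\beta$. Let $\tilde\beta^*$ be $\check\beta$ plus the output of Section \ref{sec:online} on the data $(x_i^*,y_i^*)$. The working rows are as sparse as the original ones.

\begin{prop}\label{prop:ee}
Suppose $\omega_i\var(y_i)\le\bar\sigma^2$, and let $r_i=E(y_i^*)-x_i^{*\prime}(\beta-\check\beta)$ be the linearization remainder. For every $c$ in the range of $V^*$,
\[
E(c'\tilde\beta^*-c'\hat\beta^*)^2\le\eps\Big(\bar\sigma^2+\sum_ir_i^2\Big)\,c'(V^*)^+c .
\]
\end{prop}

Indeed, by \eqref{eq:hat} the difference equals $a'y^*$ for a fixed vector $a$ with $a'X^*=0$ and $\|a\|^2\le\eps\,c'(V^*)^+c$. Its variance is at most $\bar\sigma^2\|a\|^2$, and its mean is $a'r$. The Cauchy--Schwarz inequality gives the result.

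\section{Storage Requirements}\label{sec:storage}

We now count bits. An \emph{$M$-bit procedure} has a state $T_k\in\{0,1\}^M$ that is an arbitrary measurable function of $T_{k-1}$, the block $(X_k,y_k)$, $k$ and an independent random seed. Its answer at accumulation point $k$ may depend on the same quantities and on $c$. Computation and the seed are free.

Consider all problems in which
\begin{itemize}
\item[(C1)] the design is binary, with $p$ columns, at most $p^6$ rows, and at most $s$ ones in each row, and is divided into blocks arbitrarily;
\item[(C2)] the errors are independent $N(0,1)$, and $\max_j|\beta_j|\le p$.
\end{itemize}
Some bound on $\beta$ is needed for finite storage to be possible. Larger fixed powers of $p$ in (C1) and (C2) change only the constant in the upper bounds below. We compare three tasks.
\begin{itemize}
\item[(E)] For each estimable $c$, estimate $c'\beta$ with mean squared error at most $(1+\eps)v_c$.
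\item[(I)] For each estimable $c$, give an interval for $c'\beta$ with coverage at least $1-\alpha$ and expected length at most $(1+\eps)2z\sqrt{v_c}$.
\item[(V)] Report a function $\hat v$ such that, with probability at least $1/2$, $|\hat v(c)-v_c|\le\eps v_c$ for all estimable $c$ simultaneously.
\end{itemize}
Let $M_E$, $M_I$ and $M_V$ be the least numbers of bits with which these tasks can be carried out on every problem satisfying (C1) and (C2).

\begin{thm}\label{thm:storage}
Fix $\alpha\in(0,1)$. There are positive constants $c_0,C_0,\eps_0,p_0$ such that, for $p\ge p_0$, $2\le s\le p$ and $1/p\le\eps\le\eps_0$,
\begin{align*}
c_0\min\Big(\frac{ps}{\eps},p^2\Big)&\le M_E,\ M_I\le C_0\min\Big(\frac{ps}{\eps},p^2\Big)\log^5p,\\
c_0\min\Big(\frac{ps}{\eps^2},p^2\Big)&\le M_V\le C_0\min\Big(\frac{ps}{\eps^2},p^2\Big)\log^4p .
\end{align*}
The lower bounds hold for streams of two blocks. Those for (E) and (I) hold even if the only target is $\beta_1$ and this is known in advance.
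\end{thm}

The lower bound has a simple source. The first block measures one family of coefficients in combination with a second, and the second family is pinned down only later. To benefit from that later information, the procedure must remember how the two families were mixed. The main difficulty in the proof is that the state may depend on the responses, and hence on the coefficients, in an arbitrary way.

\section{Discussion}

For rare-event covariates, the matrix kept by online updating is much larger than efficient inference requires. Under (C1) and (C2), and up to logarithmic factors, storage of order $p^2$ is needed only when the tolerated loss of efficiency is $s/p$ or less. For larger tolerances the storage is inversely proportional to the loss. Standard errors are more expensive than the intervals they are normally used to construct.

The results have limitations. The bounds differ by a power of a logarithm, and the constants have not been optimized. Thinning takes polynomial time, but is slower than adding a sparse row to a stored matrix, and we report no numerical experiments. The design may not depend on earlier responses. The lower bounds concern the worst order of arrival, and homogeneous streams may need less. Finally, Proposition \ref{prop:ee} requires a fixed expansion point. We have not proved a corresponding guarantee when that point is updated from the same responses.

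\begin{thebibliography}{99}
\bibitem[Abowd et al.(1999)]{akm} Abowd, J. M., Kramarz, F., and Margolis, D. N. (1999), ``High wage workers and high wage firms,'' \emph{Econometrica}, 67, 251--333.
\bibitem[Andoni et al.(2016)]{andoni} Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P., and Zhang, Q. (2016), ``On sketching quadratic forms,'' \emph{ITCS}.
\bibitem[Batson et al.(2012)]{bss} Batson, J., Spielman, D. A., and Srivastava, N. (2012), ``Twice-Ramanujan sparsifiers,'' \emph{SIAM Journal on Computing}, 41, 1704--1721.
\bibitem[Bentley and Saxe(1980)]{bs} Bentley, J. L., and Saxe, J. B. (1980), ``Decomposable searching problems I,'' \emph{Journal of Algorithms}, 1, 301--358.
\bibitem[Calandriello et al.(2017)]{clv} Calandriello, D., Lazaric, A., and Valko, M. (2017), ``Second-order kernel online convex optimization with adaptive sketching,'' \emph{ICML}.
\bibitem[Carlson et al.(2019)]{ckst} Carlson, C., Kolla, A., Srivastava, N., and Trevisan, L. (2019), ``Optimal lower bounds for sketching graph cuts,'' \emph{SODA}.
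\bibitem[Clarkson and Woodruff(2009)]{cw} Clarkson, K. L., and Woodruff, D. P. (2009), ``Numerical linear algebra in the streaming model,'' \emph{STOC}.
\bibitem[Cohen et al.(2016)]{cmp} Cohen, M. B., Musco, C., and Pachocki, J. (2016), ``Online row sampling,'' \emph{APPROX/RANDOM}.
\bibitem[Dagan et al.(2019)]{dks} Dagan, Y., Kur, G., and Shamir, O. (2019), ``Space lower bounds for linear prediction in the streaming model,'' \emph{COLT}.
\bibitem[Goranci et al.(2026)]{goranci} Goranci, G., Kyng, R., Probst Gutenberg, M., Zhao, Y., and Z\"ocklein, G. (2026), ``An online sparsification algorithm from the book,'' arXiv:2607.23098.
\bibitem[Lam(2022)]{lam} Lam, H. (2022), ``A cheap bootstrap method for fast inference,'' arXiv:2202.00090.
\bibitem[Lin and Xi(2011)]{linxi} Lin, N., and Xi, R. (2011), ``Aggregated estimating equation estimation,'' \emph{Statistics and Its Interface}, 4, 73--83.
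\bibitem[Luo and Song(2020)]{luosong} Luo, L., and Song, P. X.-K. (2020), ``Renewable estimation and incremental inference in generalized linear models with streaming data sets,'' \emph{Journal of the Royal Statistical Society, Series B}, 82, 69--97.
\bibitem[Marshall and Olkin(1990)]{mo} Marshall, A. W., and Olkin, I. (1990), ``Matrix versions of the Cauchy and Kantorovich inequalities,'' \emph{Aequationes Mathematicae}, 40, 89--93.
\bibitem[Pilanci and Wainwright(2016)]{pw} Pilanci, M., and Wainwright, M. J. (2016), ``Iterative Hessian sketch,'' \emph{Journal of Machine Learning Research}, 17.
\bibitem[Polyak and Juditsky(1992)]{pj} Polyak, B. T., and Juditsky, A. B. (1992), ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM Journal on Control and Optimization}, 30, 838--855.
\bibitem[Raskutti and Mahoney(2016)]{rm} Raskutti, G., and Mahoney, M. W. (2016), ``A statistical perspective on randomized sketching for ordinary least-squares,'' \emph{Journal of Machine Learning Research}, 17.
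\bibitem[Schifano et al.(2016)]{schifano} Schifano, E. D., Wu, J., Wang, C., Yan, J., and Chen, M.-H. (2016), ``Online updating of statistical inference in the big data setting,'' \emph{Technometrics}, 58, 393--403.
\bibitem[Sharan et al.(2019)]{ssv} Sharan, V., Sidford, A., and Valiant, G. (2019), ``Memory-sample tradeoffs for linear regression with small error,'' \emph{STOC}.
\bibitem[Thrun et al.(2004)]{thrun} Thrun, S., Liu, Y., Koller, D., Ng, A. Y., Ghahramani, Z., and Durrant-Whyte, H. (2004), ``Simultaneous localization and mapping with sparse extended information filters,'' \emph{International Journal of Robotics Research}, 23, 693--716.
\bibitem[Wang et al.(2026)]{wwxz} Wang, L., Woodruff, D. P., Xie, S., and Zhou, S. (2026), ``Space-optimal streaming algorithms via efficient encodings,'' arXiv:2611.40650.
\end{thebibliography}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

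\section*{A: Proofs of Lemma \ref{lem:combine}, Proposition \ref{prop:dc} and Theorem \ref{thm:online}}

\noindent\textbf{Fact A.1.} Let $F=XL$ satisfy $FX=X$ and $\|F\|^2\le r$, where $r\ge1$. Then $\|F-H\|^2\le r-1$. For estimable $c$, the estimator $c'Ly$ is unbiased, $v_c\le c'LL'c\le rv_c$, and
\[
E(c'Ly-c'\hat\beta)^2\le(r-1)\|\var(e)\|v_c .
\]

To verify this, note that $FH=H$ and $HF=F$. Hence $(F-H)(F-H)'=FF'-H$ and $FF'=HFF'H\preceq rH$, which proves the first claim. Write $c=X'u$ with $u=XV^+c$, so that $Hu=u$ and $\|u\|^2=v_c$. The other claims follow from $c'Ly=c'\beta+u'Fe$ and $c'Ly-c'\hat\beta=u'(F-H)e$.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:combine}.}
The bounds on $\tilde V$ follow by summation. Abbreviate the subscript $S_j$ to $j$, and let $X$ be the stacked design. Define
\[
G_j=(X_j^+)'\tilde V_jX_j^++(I-H_j).
\]
The matrices $\tilde V_j$ and $V_j$ have the same range, onto which $X_j^+X_j$ projects. Thus $X_j'G_jX_j=\tilde V_j$. Since $(X_j^+)'V_jX_j^+=H_j$, the eigenvalues of $G_j$ lie in $[e^{-\tau},e^\tau]$.

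Let $G$ be block diagonal with blocks $G_j$. Then \eqref{eq:combine} reads
\begin{equation}\label{eq:proj}
X\tilde\beta=\Pi\begin{pmatrix}X_1\tilde\beta_1\\ \vdots\\ X_J\tilde\beta_J\end{pmatrix},\qquad\Pi=X(X'GX)^+X'G .
\end{equation}
In other words, $XL=\Pi F_0$, where $F_0$ is block diagonal with blocks $X_jL_j$. We have $F_0X=X$, $\|F_0\|^2\le r$ and $\Pi X=X$. It remains to show that $\|\Pi\|\le\cosh\tau$, which is a matrix Kantorovich inequality.

Let the columns of $U$ be an orthonormal basis of the column space of $X$, and put $Q=U'GU$. Then $\Pi=UQ^{-1}U'G$. From $(G-e^{-\tau}I)(e^\tau I-G)\succeq0$ we get $G^2\preceq2(\cosh\tau)G-I$. Therefore
\[
Q^{-1}U'G^2UQ^{-1}\preceq2(\cosh\tau)Q^{-1}-Q^{-2}\preceq(\cosh^2\tau)I ,
\]
and so $\|\Pi\Pi'\|\le\cosh^2\tau$. \done

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:dc}.}
By \eqref{eq:bss}, each thinned summary is $(\delta,1)$-accurate with $\cosh\delta=(m+p)/(m-p)$. Apply Lemma \ref{lem:combine} and Fact A.1. \done

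\medskip
\noindent\textbf{Proof of Theorem \ref{thm:online}.}
A summary of level $\ell$ covers $2^\ell m\le N$ observations, so $\ell\le D-1$. At most one summary is retained at each level, which gives the storage count.

Since $\cosh^2\tau\le\exp(\tau^2)$, Lemma \ref{lem:combine} shows by induction that a summary of level $\ell$ is
\[
\Big(\ell\delta,\ \exp\Big\{\delta^2\sum_{j<\ell}j^2\Big\}\Big)\text{-accurate}.
\]
One further application, in step 3, shows that $(\tilde V_k,\tilde\beta_k)$ is $(D\delta,r)$-accurate with
\[
r=\exp\Big\{\delta^2\sum_{j<D}j^2\Big\}\le\exp(\delta^2D^3/3)=e^{\eps/3}\le1+\eps .
\]
Fact A.1 completes the proof. \done

\section*{B: Proof of Theorem \ref{thm:ci}}

The estimator depends on $y$ only through the projections $H_Sy_S$ for the leaves and the buffer. It is therefore independent of $f\tilde\sigma^2/\sigma^2\sim\chi^2_f$. Moreover $c'(\tilde\beta_k-\beta)\sim N(0,\sigma^2\tilde v_c)$. The variables $c'\tilde\beta_k^{(b)}$ are independent $N(0,\tilde v_c)$ and are independent of $y$. This proves exact coverage.

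Let $U=\{(\chi^2_f/f)(\chi^2_B/B)\}^{1/2}$. As $E(U^2)=1$, the expected length is at most $2q\sigma\{(1+\eps)v_c\}^{1/2}$. It suffices to show that $q\le z+C\eps$ for some $C$ depending only on $\alpha$.

Because $N_k>m$, there are at most $2N_k/m$ nonempty sets among the leaves and the buffer. Hence $f\ge N_k(1-2p/m)\ge3m/5\ge3/\eps$, and
\[
E(U-1)^2\le E(U^2-1)^2=(1+2/f)(1+2/B)-1\le4\eps .
\]
It follows that $1-E(U)=E(U-1)^2/2\le2\eps$. The function $\Psi(x)=2\Phi(x)-1$ satisfies $|x\Psi'(x)|\le1/2$ and $|\Psi''(x)|\le1/2$. Taylor's theorem gives, for $x>0$,
\[
P(|Z|\le xU)=E\Psi(xU)\ge\Psi(x)-(1+x^2)\eps .
\]
At $x=z+C\eps$ this is at least $1-\alpha$, provided $C$ is large and $\eps$ is below a threshold depending on $\alpha$. Above the threshold it is enough that $q$ is bounded uniformly in $f$ and $B$, which holds because the variables $j/\chi^2_j$, $j\ge1$, are tight. \done

\section*{C: Proof of the Upper Bounds in Theorem \ref{thm:storage}}

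Take $N=p^6$, so that $D=O(\log p)$. For (E) and (I) we run the algorithm with tolerance $\eps'=\eps/C$, where $C$ is a large constant, and discretize what it stores. Each row takes $O(s\log p)$ bits.

\medskip
\noindent\textbf{Weights.} Thin with $\delta/2$ in place of $\delta$, which multiplies $m$ by about four. Then round each nonzero weight up to a multiple of $\delta/6$. The retained rows are distinct observations of $S$, so rounding adds a matrix bounded by $(\delta/6)V_S$. Since $\tau\le D\delta\le1$ throughout, this is at most $(\delta/2)\tilde V_S$. The two operations together thus satisfy the matrix inequalities in \eqref{eq:bss}. Comparing diagonal entries in $\tilde V_S\preceq3V_S$ shows that a nonzero row has weight at most $3N$. Each weight therefore takes $O(\log p)$ bits.

\medskip
\noindent\textbf{Responses.} Let $\eta=p^{-16}$. Truncate each response, real or simulated, to $[-2p^2,2p^2]$ and round it to a multiple of $\eta$. Call the result $y^\flat$. Since $|x_i'\beta|\le p^2$, for large $p$ we have $\|y^\flat-y\|\le2\sqrt N\eta$ both in root mean square and outside an event of probability $e^{-p}$.

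\medskip
\noindent\textbf{Coefficient vectors.} The design may be very ill conditioned, so we store fitted values. Among the retained rows of a summary, choose a basis of their span with maximal volume. By Cramer's rule, every retained row is a combination of the basis rows with coefficients in $[-1,1]$. Store $x_i'\tilde\beta_S$ for the at most $p$ basis rows, rounded to a multiple of $\eta$. Afterwards use any vector that has these inner products. The resulting change $\Delta$ in $\tilde\beta_S$ satisfies
\[
\|X_S\Delta\|^2\le3\sum_iw_i(x_i'\Delta)^2\le9N^2p^2\eta^2 .
\]
By \eqref{eq:proj}, this error reaches the final fitted values through matrices whose norms have product at most $e^{1/6}<2$. At most $N$ summaries are ever stored. Together with the change in the responses, the final fitted vector therefore moves by at most $6N^2p\eta+2\|y^\flat-y\|$. The same argument bounds all stored values by $2\|y^\flat\|+1$, so each takes $O(\log p)$ bits.

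\medskip
\noindent\textbf{Conclusion.} For any change $\Delta$ and estimable $c$ we have $|c'\Delta|\le\sqrt{v_c}\,\|X\Delta\|$. Hence discretization changes $c'\tilde\beta_k$ and $\tilde s_c$ by at most $p^{-2}\sqrt{v_c}$, both in root mean square and outside an event of probability $(B+1)e^{-p}$. As $\eps\ge1/p$, this proves (E).

For (I), use \eqref{eq:ci} with $\tilde\sigma=1$ and $f=\infty$, for which Section B applies at every accumulation point, and replace $q$ by $q+\eps'$. The replacement raises the coverage by at least a constant multiple of $\eps'$. Discretization lowers it by $O(p^{-2})$, since $\tilde v_c\ge v_c$. The expected length is at most $\{1+O(\eps')\}2z\sqrt{v_c}$. In both cases the storage is
\[
O(Dms\log p+DBp\log p)=O(ps\eps^{-1}\log^5p)\text{ bits}.
\]

For (V), take $\delta=\eps/(2D)$ and report $\hat v(c)=c'\tilde V_k^+c$. This is within a factor $e^{\pm\eps/2}$ of $v_c$ and uses $O(ps\eps^{-2}\log^4p)$ bits.

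Finally, storing $V$ and $X'y^\flat$ exactly takes $O(p^2\log p)$ bits. By the same perturbation bounds this suffices for all three tasks, with half-width $(z+\eps')\sqrt{v_c}$ for (I). \done

\section*{D: Proof of the Lower Bounds for (E) and (I)}

Throughout, $p$ is sufficiently large, and $I(\cdot\,;\cdot)$ denotes mutual information in natural units. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
E_\mu h\le\mathrm{KL}(\mu\,\|\,\mu_0)+\log E_{\mu_0}e^h .
\end{equation}

\noindent\textbf{The designs.}
Let $t$ be the largest power of two not exceeding $\min(s/2,p/8)$, and let $P=t\lfloor(p-1)/(4t)\rfloor$. Then $t\ge s/16$ and $(p-1)/8\le P\le(p-1)/4$. Fix an integer $R$ with $1\le R\le P/t$, and put $d=Rt$.

The coefficients are $\theta=\beta_1$ and $\lambda_j^+,\lambda_j^-,\gamma_j^+,\gamma_j^-$ for $j\le P$. Any remaining columns and coefficients are zero. We describe each row by its mean when $\lambda_j^\pm=\pm\lambda_j$ and $\gamma_j^\pm=\pm\gamma_j$. A term $\pm\lambda_j$ stands for a one in the column of $\lambda_j^\pm$, and likewise for $\gamma_j$, so all rows are binary.

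Split $\lambda$ and $\gamma$ into consecutive subvectors $\lambda_{(a)}$ and $\gamma_{(b)}$ of length $t$. Let $\Gamma$ be a $t\times t$ Hadamard matrix, so that its entries are $\pm1$ and $\Gamma'\Gamma=tI$. For each $a$ and each $b\in\{a+1,\dots,a+R\}$ modulo $P/t$, the first block contains $t$ observations $y_{ab}$ with mean
\[
\Gamma\lambda_{(a)}+W_{ab}\gamma_{(b)},
\]
where $W_{ab}$ is a $t\times t$ matrix of signs. These $PR$ rows each have $2t\le s$ ones. Let $W$ be the $P\times P$ matrix with blocks $W_{ab}$ and zeros elsewhere. It has $d$ signs in every row and column. Put $A=W/\sqrt d$.

For each $j\le P$, the second block contains $d$ observations with mean $\theta+\zeta_j\lambda_j$, where $\zeta_j$ is a sign. Denote their average by $\bar y_j$. The block also contains $p^5$ observations of each of $\lambda_j^++\lambda_j^-$, $\gamma_j^+$ and $\gamma_j^-$. Call these $3P$ quantities $\nu$. Condition (C1) holds.

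Define $\hat\lambda_{(a)}=d^{-1}\Gamma'\sum_by_{ab}$, so that $\hat\lambda$ has covariance $I/d$ for fixed design and $\beta$. For general $\beta$, write $\lambda_j=(\lambda_j^+-\lambda_j^-)/2$. The statistic $P^{-1}\sum_j(\bar y_j-\zeta_j\hat\lambda_j)$ has variance $2/(Pd)$. Its mean is $\theta$ plus a linear form in $\nu$ whose absolute coefficients sum to at most $1/2+3t/2\le2t$. Subtracting the direct estimate of that form gives a linear unbiased estimator of $\theta$. Thus $\theta$ is estimable, and its Gauss--Markov variance satisfies
\begin{equation}\label{eq:gm}
v_\theta\le\frac2{Pd}+\frac{4t^2}{p^5}\le\frac2{Pd}\Big(1+\frac1p\Big).
\end{equation}

\noindent\textbf{The prior.}
Let all signs in $W$ and $\zeta$ be uniform. Let $\theta$ and the $\lambda_j$ be $N(0,p)$, and let $\gamma=\rho u/\sqrt d$ with $u\sim N(0,I_P)$ and $\rho=1/16$. All of these are independent. Set $\lambda^\pm=\pm\lambda$ and $\gamma^\pm=\pm\gamma$. The bound in (C2) fails with probability at most $2pe^{-p/2}$.

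Let $\Omega$ be the orthogonal block diagonal matrix with blocks $\Gamma'/\sqrt t$. Then
\begin{equation}\label{eq:lamhat}
\sqrt d\,(\hat\lambda-\lambda)=\rho R^{-1/2}\Omega Au+\xi,
\end{equation}
where $\xi\sim N(0,I_P)$ is a function of the errors of the first block.

Let $\mathcal F$ be generated by both blocks, including their designs, and by $u$. Given the design and $u$, the vectors $\bar y$ and $\lambda^\circ=\hat\lambda-\rho(dR)^{-1/2}\Omega Au$ are sufficient for $(\theta,\lambda)$. Put $\kappa=pd/(1+pd)$. Given also $\lambda^\circ$ and $\theta$, the variables $\bar y_j-\kappa\zeta_j\lambda_j^\circ$ are independent $N\{\theta,(1+\kappa)/d\}$. Therefore $\theta\mid\mathcal F\sim N(\theta^*,v)$, where
\[
\frac1v=\frac1p+\frac{Pd}{1+\kappa},\qquad\theta^*=\frac{vd}{1+\kappa}\sum_j(\bar y_j-\kappa\zeta_j\lambda_j^\circ).
\]
We have $v\ge p^{-2}$ and $1/v\le(Pd/2)(1+3/p)$. Since $\eps\ge1/p$, \eqref{eq:gm} gives
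\begin{equation}\label{eq:vv}
v_\theta\le(1+5\eps)v .
\end{equation}
Furthermore, $\theta^*/\sqrt v$ is the sum of a function of $(\hat\lambda,\bar y,\zeta)$ and
\begin{equation}\label{eq:Y}
Y=(\chi/P)^{1/2}\zeta'\Omega Au,\qquad\chi=\frac{vPd\,\kappa^2\rho^2}{(1+\kappa)^2R}.
\end{equation}
For large $p$ we have $2^{-10}/R\le\chi\le2^{-9}$.

\medskip
\noindent\textbf{Lemma D.1.} \emph{If $M\le Pd/16$, then every real-valued output $\tilde\theta$ of an $M$-bit procedure satisfies}
\[
E\min\{(\tilde\theta-\theta^*)^2/v,\ 1\}\ge2^{-15}/R .
\]

\noindent\textbf{Proof of Lemma D.1.}
We may fix the seed. Let $T$ be the state after the first block, and put $S=(T,\hat\lambda,\lambda)$. Draw $A^\dagger$ from the law of $A$ given $(S,u)$, conditionally independently of everything else, and put $W^\dagger=\sqrt d\,A^\dagger$. We show that $A$ and $A^\dagger$ are far apart, that together they reveal little about $u$, and hence that $Au$ and $A^\dagger u$ are far apart.

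\emph{Step 1.} The information between a signal and its sum with standard normal noise is at most half the expected squared norm of the signal. Since $A$ is independent of $(\lambda,u)$ and $E\|Au\|^2=P$, \eqref{eq:lamhat} gives
\begin{align*}
I(A;A^\dagger)\le I(A;S,u)&\le I(A;\hat\lambda\mid\lambda,u)+M\log2\\
&\le\frac{\rho^2P}{2R}+M\log 2\le\frac{Pd}8 .
\end{align*}
Apply \eqref{eq:dv} to $h=\tr(W'W^\dagger)/2$, with $\mu_0$ the product of the two marginal laws. Under $\mu_0$ the trace is a sum of $Pd$ independent signs, so $\log E_{\mu_0}e^h\le Pd/8$. Thus $E\,\tr(W'W^\dagger)\le Pd/2$. With $Q=(A-A^\dagger)'(A-A^\dagger)$, we obtain
\[
E\,\tr\,Q\ge P .
\]
In the expansion of $E\,\tr\{(W'W)^2\}$, the product $W_{ij}W_{ij'}W_{i'j}W_{i'j'}$ has mean zero unless $i=i'$ or $j=j'$. Hence $E\,\tr\{(A'A)^2\}\le2P$. The triangle inequality for the Schatten 4-norm then gives
\[
E\,\tr(Q^2)\le32P .
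\]

\emph{Step 2.} Conditional independence of $A$ and $A^\dagger$ given $(S,u)$, together with subadditivity of entropy, implies $I(u;A,A^\dagger\mid S)\le2I(u;A\mid S)$. Also, $S$ is a function of $A$, $\lambda$ and the first-block responses $y_1$. Therefore
\begin{align*}
I(u;A,A^\dagger)&\le I(u;S)+2I(u;A\mid S)\le2I(u;A,S)\\
&\le2I(u;y_1\mid A,\lambda)\le E\sum_{a,b}\|W_{ab}\gamma_{(b)}\|^2=\rho^2P .
\end{align*}

\emph{Step 3.} Apply \eqref{eq:dv} to the law of $u$ given $(A,A^\dagger)$, with $\mu_0=N(0,I_P)$ and $h=-u'Qu/64$. Here $E_{\mu_0}e^h=\det(I+Q/32)^{-1/2}$. Averaging, and using $\log(1+x)\ge x-x^2/2$, we find
\begin{align*}
E(u'Qu)&\ge32\,E\log\det(I+Q/32)-64\rho^2P\\
&\ge E\,\tr\,Q-\tfrac1{64}E\,\tr(Q^2)-P/4\ \ge\ P/4 .
\end{align*}

\emph{Step 4.} Define $Y^\dagger$ by replacing $A$ with $A^\dagger$ in \eqref{eq:Y}. As $\zeta$ is independent of $(A,A^\dagger,u)$, Step 3 gives $E(Y-Y^\dagger)^2\ge\chi/4$. Given $(A,\zeta)$, the variable $Y$ is centered normal, and $E\|A'\Omega'\zeta\|^4\le3P^2$. Thus $E(Y^4)\le9\chi^2$ and $E(Y-Y^\dagger)^4\le144\chi^2$. The function $\psi(x)=\min(x^2,1)$ is at least $x^2-x^4/4$, so
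\[
E\psi(Y-Y^\dagger)\ge\chi/4-36\chi^2\ge\chi/8 .
\]

Let $\mathcal G$ be generated by $(S,u)$ together with $\theta$, $\zeta$ and the errors of the second block. The last three are jointly independent of $(A,A^\dagger,S,u)$, so $Y$ and $Y^\dagger$ have the same law given $\mathcal G$. The state $T$ and the whole second block are $\mathcal G$-measurable. Hence $(\theta^*-\tilde\theta)/\sqrt v=Y-Y_0$ for some $\mathcal G$-measurable $Y_0$. Finally,
\[
\psi(Y-Y^\dagger)\le2\psi(Y-Y_0)+2\psi(Y^\dagger-Y_0),
\]
so $E\psi(Y-Y_0)\ge\chi/32\ge2^{-15}/R$. \done

\medskip
Now suppose that $M\le Pd/16$. We show that either task forces $R\ge c_1/\eps$, where $c_1>0$ depends only on $\alpha$. The seed is included in $\mathcal F$ from here on.

\medskip
\noindent\textbf{Task (E).} Truncating $\tilde\theta$ to $[-p,p]$ does not increase its risk under (C2). The event on which (C2) fails then contributes an exponentially small amount, less than $\eps v$, to the Bayes risk. By \eqref{eq:vv}, that risk is at most
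\[
(1+\eps)(1+5\eps)v+\eps v\le(1+12\eps)v .
\]
It also equals $v+E(\tilde\theta-\theta^*)^2$, which is at least $v(1+2^{-15}/R)$ by Lemma D.1. Hence $R\ge2^{-15}/(12\eps)$.

\medskip
\noindent\textbf{Task (I).} Intersect the interval with $[-p,p]$, replacing an empty result by a point. Write it as $\tilde\theta\pm l\sqrt v$, and put $x=(\tilde\theta-\theta^*)/\sqrt v$. Its coverage given $\mathcal F$ is $\int_{x-l}^{x+l}\phi$, where $\phi$ is the standard normal density. We have
\begin{equation}\label{eq:np}
\int_{x-l}^{x+l}\phi-2l\phi(z)=1-\alpha-2z\phi(z)-\int_{\mathcal D}|\phi(w)-\phi(z)|\,dw,
\end{equation}
where $\mathcal D$ is the symmetric difference of $[x-l,x+l]$ and $[-z,z]$.

Put $x_0=\min(|x|,z)$. The set $\mathcal D$ has length at least $2x_0$, so a part of it of length at least $x_0$ lies at distance at least $x_0/4$ from $\pm z$. Since $\phi$ is strictly decreasing in $|w|$ and $\phi'(z)\ne0$, the last integral is at least $c_2\min(x^2,1)$ for some $c_2>0$ depending on $\alpha$.

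Take expectations in \eqref{eq:np}. Under the prior, the coverage is at least $1-\alpha-\eps$, and \eqref{eq:vv} gives $E(l)\le z(1+12\eps)$. Lemma D.1 now yields
\[
c_22^{-15}/R\le\{1+24z\phi(z)\}\eps .
\]

\medskip
To finish, choose $R=\min\{P/t,\lfloor c_1/(2\eps)\rfloor\}$, which is at least one when $\eps_0\le c_1/2$. Then $R<c_1/\eps$, so either task requires
\[
M>PRt/16\ge c_0\min(ps/\eps,p^2).
\]
\done

\section*{E: Proof of the Lower Bound for (V)}

Use the first block of Section D with $R=\min\{P/t,\lfloor1/(100\eps^2)\rfloor\}$, where $\eps_0\le1/10$. Let the second block be the $p\times p$ identity matrix, so that $V$ is invertible. A greedy packing and Hoeffding's inequality give at least $e^{Pd/8}$ matrices $W$, any two of which differ in at least $Pd/4$ signs.

Suppose that one function $\hat v$ is correct for two of them, $W$ and $W^\dagger$, with information matrices $V$ and $V^\dagger$. Each of $V^{-1}$ and $(V^\dagger)^{-1}$ is then at most $(1+\eps)/(1-\eps)$ times the other. Inverting gives
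\[
|b'(V-V^\dagger)b|\le3\eps\,b'Vb\quad\text{for all }b .
\]
Some coordinate vector $\gamma$ satisfies $\|(W-W^\dagger)\gamma\|^2\ge d$. Let $\lambda$ be the unit vector in the direction of $\Omega(W-W^\dagger)\gamma$. Let $b$ have entries $\lambda^\pm=\pm\lambda$ and $\gamma^\pm=\pm\gamma$, and zeros elsewhere. Then
\[
b'Vb=2d+4+2\sqrt t\,\lambda'\Omega W\gamma,\qquad|b'(V-V^\dagger)b|\ge2\sqrt{td}.
\]
Changing the sign of $\lambda$ if necessary, we have $b'Vb\le2d+4\le6d$. Hence $2\sqrt{td}\le18\eps d$, that is, $R\ge1/(81\eps^2)$. This contradicts the choice of $R$.

Take $\beta=0$. By averaging, there are values of the seed and the errors for which the procedure succeeds on at least half of these designs. The second block is the same for all of them, so their states after the first block must be distinct. Thus $2^M\ge e^{Pd/8}/2$, which gives $M\ge c_0\min(ps/\eps^2,p^2)$. \done

\end{document}
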